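# OPTIMAL NETWORK EXPLORATION AND THE LIMITS OF THE ADAPTIVE LASSO AND SCAD PENALTIES

Claude

*Autonomous unpublished manuscript*

The adaptive LASSO and SCAD penalties were brought to network estimation to improve on the LASSO. We determine how much improvement any method can make when the sample size is proportional to the dimension $p$ and the precision matrix has independent off-diagonal entries of order $p^{-1/2}$, a given fraction of which vanish. When a pair of scalar equations has a unique solution, we obtain the limiting mutual information between network and data, the posterior law of each edge, the best trade-off between false and missed edges, and the smallest entropy risk. A polynomial-time algorithm attains these limits. Uniqueness is proved for every symmetric edge distribution with four moments and every ratio $n/p$ when the limiting condition number is at most 3, and in further ranges when $p>n$. Without assuming uniqueness, we show that finitely many well-conditioned reweighted $L_1$ steps amount to one Gaussian measurement of each edge, and that this measurement is strictly noisier than the one the new algorithm supplies.

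**1. Introduction.** A Gaussian network is the pattern of nonzero entries of a precision matrix, and it is commonly estimated by the graphical lasso [Friedman, Hastie and Tibshirani (2008)]. Fan, Feng and Wu (2009) reduced the bias of this estimator by solving a sequence of weighted problems, with weights taken from the adaptive LASSO or from the local linear approximation to SCAD [Zou and Li (2008)]. In their experiments with $n=120$ and $p=200$, reweighting helps, yet every method misclassifies hundreds of entries. How many such errors are forced by the data? Could a better penalty, or more reweighting steps, remove the others?

The later theory mostly concerns networks sparse enough to be estimated consistently. Rates and oracle properties for nonconcave penalties are given by Lam and Fan (2009), Fan, Xue and Zou (2014) and Loh and Wainwright (2017). Lower bounds up to constants are given by Wang, Wainwright and Ramchandran (2010) and Cai, Liu and Zhou (2016). Such results cannot rank methods whose error rates all stay positive.

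For regression with random designs, a sharp theory exists. It includes the risk of the LASSO [Bayati and Montanari (2012)], the information limit [Reeves and Pfister (2019), Barbier et al. (2019)] and the gap left by convex penalties [Celentano and Montanari (2022)]. For general rotationally invariant designs, Li et al. (2024) obtain the information limit under a high-temperature condition. These arguments use the randomness of the design. A network has no design matrix. Its $\binom p2$ unknowns have an entrywise prior and are coupled by a deterministic spectral function, the log-determinant.

In this work we find the corresponding information limit for networks and compare reweighted likelihood with it. We know of no earlier exact formula for this limit with a non-Gaussian edge distribution.

Several ideas are borrowed.

- The algorithm has the form of orthogonal or vector approximate message passing [Ma and Ping (2017), Rangan, Schniter and Fletcher (2019)]. Its linear step is replaced by eigenvalue shrinkage of the kind studied by Ledoit and Péché (2011) and Bun et al. (2016).
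- Its analysis uses graph matrices [Ahn, Medarametla and Potechin (2016), Jones and Pesenti (2024)]. The closest results are the Gaussian equivalence for one entrywise map of Speicher and Wendel (2024) and the freeness of a family of graph matrices in Potechin and Xu (2026).
- Proving an algorithm optimal by integrating its risk is the area argument of Méasson, Montanari and Urbanke (2008) and Deshpande and Montanari (2014). We combine it with successive decoding [Guo and Verdú (2005)] and stochastic localization [Eldan (2013)]. The resulting formula has the additive form proposed for regression models by Reeves (2017).
- The comparison within a class of algorithms follows the spirit of Celentano, Montanari and Wu (2020).

Section 2 presents the model and the estimators, and Section 3 states the results and their limitations. The proofs are in the Appendix.

**2. Methods.** Let $P$ be a symmetric non-Gaussian law with variance $v^2\in(0,1/4)$ and finite fourth moment. The case of interest has an atom at zero. Let $b_{ij}=b_{ji}$, $i<j$, be independent with law $P$, let $b_{ii}=0$, and put

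$$\mathbf B=(b_{ij}/\sqrt p),\qquad \boldsymbol\Omega_0=\boldsymbol\Sigma_0^{-1}=\mathbf I+\mathbf B. \tag{2.1}$$

The limiting spectrum of $\boldsymbol\Omega_0$ is $[1-2v,1+2v]$. To define the model for every $p$, fix $r_0\in(2v,1)$ and clip the eigenvalues of $\mathbf B$ to $[-r_0,r_0]$ when forming $\boldsymbol\Omega_0$. By the Bai–Yin theorem, this changes nothing with probability tending to one.

The data $\mathcal D$ are $n$ independent vectors $\mathbf x_l\sim N(\mathbf 0,\boldsymbol\Sigma_0)$, with $n/p\to\alpha\in(0,\infty)$. Write $\hat{\boldsymbol\Sigma}=n^{-1}\sum_l\mathbf x_l\mathbf x_l^T$ and $\mathbf A=(n/p)\hat{\boldsymbol\Sigma}$. Risks are averaged over both network and data. The entropy risk of $\hat{\boldsymbol\Omega}$ is

$$p^{-1}E\{\operatorname{tr}(\boldsymbol\Sigma_0\hat{\boldsymbol\Omega})-\log\det(\boldsymbol\Sigma_0\hat{\boldsymbol\Omega})-p\}.$$

2.1. *Reweighted penalized likelihood.* Starting from $\hat{\boldsymbol\Omega}^{(0)}=\mathbf 0$, let $\hat{\boldsymbol\Omega}^{(k)}$ minimize

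$$\operatorname{tr}\psi(\boldsymbol\Omega)+\operatorname{tr}(\hat{\boldsymbol\Sigma}\boldsymbol\Omega)+p^{-1/2}\sum_{i\ne j}w_k\big(\sqrt p\,|\hat\omega^{(k-1)}_{ij}|\big)|\omega_{ij}| \tag{2.2}$$

over symmetric matrices. Each $w_k\ge0$ is bounded and Lipschitz, with $w_k(0)>0$. A constant gives the LASSO. The choice $w_k=\mathrm{SCAD}'_{\theta,a}$ gives the local linear approximation with $\lambda=\theta/\sqrt p$, and $w_2(x)=\theta(x+x_0)^{-\gamma}$ with $x_0>0$ gives a stabilized adaptive LASSO.

The function $\psi$ equals $-\log$ on $[1/K,K]$, for an arbitrary fixed $K>1$, and is continued quadratically as a $C^2$ function. This safeguard makes (2.2) solvable even when $p>n$ and some weights vanish. It does not alter the usual iterates whenever their eigenvalues lie in $[1/K,K]$. We also record the residual $\hat{\boldsymbol\Lambda}^{(k)}=-\psi'(\hat{\boldsymbol\Omega}^{(k)})-\hat{\boldsymbol\Sigma}$.

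2.2. *Two simple experiments.* In the *scalar experiment* one observes

$$y=\rho b+\sqrt\rho\,N,\qquad b\sim P,\quad N\sim N(0,1)\text{ independent}. \tag{2.3}$$

The posterior is $\pi_{\rho,y}(db)\propto e^{yb-\rho b^2/2}P(db)$. Denote its mean by $\eta_\rho(y)$, the mean squared error by $e(\rho)$, and the mutual information by $I_P(\rho)$. We use the identities $I_P'=e/2$ and $e'=-E\{\operatorname{var}(b\mid y)^2\}$, and their vector versions [Guo, Shamai and Verdú (2005), Payaró and Palomar (2009)].

The *spectral experiment* is stated in free probability [Nica and Speicher (2006)], with trace $\varphi$ and norm $\|x\|^2=\varphi(x^*x)$. Let $b,R,W$ be free, where $b$ and $R$ are semicircular with variances $v^2$ and $1$, and $W$ is free Poisson with rate $\alpha$. Put

$$\sigma=(1+b)^{-1},\qquad a=\sigma^{1/2}W\sigma^{1/2},\qquad u=sb+\sqrt s\,R,\qquad h=u-a.$$

Let $F_s(h)$ and $G_s(h)$ be the orthogonal projections of $b$ and $\sigma$ on the functions of $h$. Define

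$$M(\alpha,s)=\|b-F_s(h)\|^2,\qquad L(\alpha,s)=\varphi\{\log G_s(h)-\log\sigma\},$$

$$J(\alpha,s)=\tfrac12\log(1+v^2s)+\int_0^\alpha L(\alpha',s)\,d\alpha'.$$

These functions depend on $P$ only through $v$. We write $m=\varphi(\sigma)=2/(1+\sqrt{1-4v^2})$.

2.3. *The alternating estimator.* Set $\mathbf U^0=\mathbf 0$ and $s_0=0$. For $k\ge0$, perform the spectral step

$$\mathbf Y^k=\frac{F_{s_k}(\mathbf U^k-\mathbf A)}{M(\alpha,s_k)}-\mathbf U^k,\qquad \rho_k=\frac1{M(\alpha,s_k)}-s_k-v^{-2}. \tag{2.4}$$

Then, with $y^k_{ij}=\sqrt p\,Y^k_{ij}$ and $U^{k+1}_{ii}=0$, perform the entrywise step

$$\sqrt p\,U^{k+1}_{ij}=\frac{\eta_{\rho_k}(y^k_{ij})}{e(\rho_k)}-y^k_{ij},\qquad s_{k+1}=\frac1{e(\rho_k)}-\rho_k-v^{-2}. \tag{2.5}$$

The network is estimated by thresholding $|y^k_{ij}|$, and the precision matrix by $\tilde{\boldsymbol\Omega}^k=G_{s_k}(\mathbf U^k-\mathbf A)^{-1}$. We use the Lipschitz versions of $F_s$ and $G_s$ from Lemma A.2. Each iteration costs one eigendecomposition.

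**3. Theoretical properties.** The results are governed by the equations

$$(1-t)\,e(\rho)=M(\alpha,s)=\frac1{v^{-2}+\rho+s},\qquad \rho,s\ge0. \tag{3.1}$$

Our problem has $t=0$. A value $t\in(0,1)$ describes the problem in which a fraction $t$ of the $b_{ij}$ is revealed.

THEOREM 3.1. *For each $k$, the pair $(b_{12},y^k_{12})$ converges in law to the experiment (2.3) with $\rho=\rho_k$, and the entropy risk of $\tilde{\boldsymbol\Omega}^k$ tends to $L(\alpha,s_k)$. As $k\to\infty$, $(\rho_k,s_k)$ increases to the smallest solution $(\rho_*,s_*)$ of (3.1) with $t=0$. Moreover, $\alpha\le\rho_*\le\alpha m^2$.*

Say that *condition* $\mathrm U(\bar\alpha)$ holds if (3.1) has only one solution for every $\alpha<\bar\alpha$ and $t\in[0,1)$. The main result says that no estimator can then do better, whatever its computational cost.

THEOREM 3.2. *Suppose that $\mathrm U(\bar\alpha)$ holds and $\alpha<\bar\alpha$. Then:*

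(1) *The mutual information satisfies*

$$\binom p2^{-1}I(\mathbf B;\mathcal D)\to I_P(\rho_*)+J(\alpha,s_*)-\tfrac12\log\{1+v^2(\rho_*+s_*)\}.$$

(2) *If $\pi_{12}$ is the exact posterior law of $b_{12}$ given $\mathcal D$, then*

$$\lim_{k\to\infty}\lim_{p\to\infty}E\,\mathrm{KL}\big(\pi_{12}\,\|\,\pi_{\rho_k,y^k_{12}}\big)=0.$$

(3) *The smallest entropy risk over all estimators tends to $L(\alpha,s_*)$.*

Part (2) and Pinsker's inequality reduce decisions about an edge to the scalar experiment. The smallest mean squared error for $b_{12}$ tends to $e(\rho_*)$. If $P$ has an atom at zero, the Neyman–Pearson lemma shows that the largest limiting true positive rate at false positive rate $\Pr(|N|>z)$ is

$$\Pr\big(|\sqrt{\rho_*}\,b+N|>z\ \big|\ b\ne0\big). \tag{3.2}$$

Thresholding $|y^k_{ij}|$ attains this curve as $k\to\infty$.

THEOREM 3.3. *Condition $\mathrm U(\bar\alpha)$ holds for every $P$ in each of the following cases:*

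(1) $v\le1/4$ *and* $\bar\alpha=\infty$;

(2) $v\le1/3$ *and* $\bar\alpha=1$;

(3) $v<1/2$ *and $\bar\alpha>0$ is small enough, depending only on $v$.*

The first case covers limiting condition numbers up to 3 at all sample ratios. The second covers condition numbers up to 5 when $\alpha<1$.

The last result needs no uniqueness condition. An *alternating procedure* starts from $\mathbf I$ and $\hat{\boldsymbol\Sigma}$ and applies finitely many operations, not depending on $p$, of three kinds: linear combinations; Lipschitz functions of the eigenvalues; and entrywise maps $p^{-1/2}f(\sqrt p\,X_{1,ij},\ldots,\sqrt p\,X_{l,ij})$ with zero diagonal, where $f$ is odd and Lipschitz. We also allow limits of such procedures in the seminorm $\limsup_p(p^{-1}E\|\cdot\|_F^2)^{1/2}$.

THEOREM 3.4. (1) *If $\mathbf X$ is the output of an alternating procedure, then $(b_{12},\sqrt p\,X_{12})$ converges in law to $(b,f(y,\zeta))$ for some $f$. Here $(b,y)$ follows (2.3) with $\rho=\rho_*$, and $\zeta$ is independent noise.*

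(2) *For any weight functions in (2.2) and any $k$, there is a number*

$$\rho^{(k)}<\rho_*$$

*such that $b_{12}$ and $\sqrt p\,(\hat\Omega^{(j)}_{12},\hat\Lambda^{(j)}_{12})_{j\le k}$ converge jointly in law to $(b,f(y,\zeta))$. Now $(b,y)$ follows (2.3) with $\rho=\rho^{(k)}$, $\zeta$ is an independent Gaussian vector, and $y$ is a linear function of $f(y,\zeta)$.*

Thus the entire reweighting history of an entry is equivalent in the limit to one Gaussian measurement. Any selection rule based on that history, and almost surely continuous at the limit, lies strictly below (3.2) at every false positive rate in $(0,1)$. This includes thresholding $\sqrt p\,|\hat\omega^{(k)}_{ij}|$ at all but countably many positive levels.

We have not proved $\mathrm U(\infty)$ for all $v<1/2$. Where uniqueness is not known, optimality is established only among alternating procedures. The estimator of Section 2.3 uses $P$, and we do not quantify the gap $\rho_*-\rho^{(k)}$ or its limit in $k$.

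## APPENDIX

A.1. *A common limit for entries and eigenvalues.* Let $\xi^1,\xi^2,\xi^3$ be independent symmetric arrays of standard normal variables. A *diagram* is a multigraph with two ordered terminals and edges colored $1,2,3$, taken up to isomorphism. It is built from single edges by joining any number of diagrams in series, or an odd number in parallel. Every vertex lies on a simple path between the terminals.

Cutting at the cut vertices writes a diagram uniquely as a word in *blocks*, which are edges or parallel diagrams. Cutting at the terminals writes it uniquely as an odd multiset of *strands*, which are edges or series diagrams. Let $\operatorname{aut}(T)$ count the automorphisms of $T$, acting on vertices and edges and fixing the terminals. Let $T^\top$ be $T$ with its terminals exchanged.

Let $\mathcal H$ be the real Hilbert space with orthogonal basis consisting of a unit vector $1$ and the diagrams, where $\|T\|^2=\operatorname{aut}(T)$. Put $\varphi(x)=\langle x,1\rangle$, and call $x$ symmetric if $x^\top=x$. This space has two descriptions.

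*Scalar picture.* Attach an independent $N(0,\operatorname{aut}(T))$ variable to each strand $T$, and to each diagram the Wick product of its strands. This identifies $\mathcal H\ominus1$ with the odd square-integrable functions of these variables.

*Operator picture.* Reading diagrams as words identifies $\mathcal H$ with the full Fock space over the blocks. Attach to a block $T$ the operator $\ell(T)+\ell(T^\top)^*$, where $\ell$ denotes left creation. Then $\mathcal H$ is the $L^2$ space of the algebra they generate, and the symmetric elements of the closed span of the blocks form a semicircular family. Multiplication is the free Wick product

$$T\star T'=\sum\operatorname{aut}(C)\,T_1T_1', \tag{A.1}$$

summed over factorizations $T=T_1C$, $T'=C^\top T_1'$ into possibly empty words. We write $\operatorname{Alg}(\cdot)$ for the $L^2$ closure of a generated algebra.

For a diagram $T$ with $k$ internal vertices, define a matrix with zero diagonal by

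$$D_T(i,j)=p^{-(k+1)/2}\sum_\phi\,:\!\prod_{e}\xi^{\operatorname{color}(e)}_{\phi(e)}\!:\,.$$

The sum is over injective labelings sending the terminals to $i,j$, and the colons denote the Wick product. Put $\mathbf D_1=\mathbf I$ and extend linearly. Write $\|\mathbf X\|_2^2=p^{-1}\|\mathbf X\|_F^2$. We say that $\mathbf X\rightsquigarrow x$ if $E\|\mathbf X-\mathbf D_{x'}\|_2^2\to\|x-x'\|^2$ for every finite combination $x'$.

LEMMA A.1. *Let $\mathbf X_l\rightsquigarrow x_l$ be finitely many symmetric matrices whose joint law with the arrays is invariant under permuting the indices.*

(a) *Limits respect linear combinations, and $p^{-1}E\operatorname{tr}(\mathbf X_1\mathbf X_2)\to\langle x_1,x_2\rangle$.*

(b) *For Lipschitz $f$, $f(\mathbf X_1)\rightsquigarrow f(x_1)$ in the operator picture.*

(c) *The vector $(\xi^1_{12},\xi^2_{12},(\sqrt p\,X_{l,12})_l)$ converges in law, with second moments, to $(\xi^1,\xi^2,(x_l-\varphi(x_l))_l)$ in the scalar picture. Limits commute with odd entrywise maps $f(\xi^1,\xi^2,y)$ that are Borel, continuous in $y$, and bounded by $f_0(\xi^1,\xi^2)+C|y|$ with $f_0\in L^2$.*

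PROOF. Expand a product of two diagram sums according to which vertices share a label and which coinciding edges are contracted in Wick's formula. Call a summed vertex *dead* if all its edges are contracted. A dead vertex and all its neighbors are shared by the two factors. By orthogonality of Wick monomials, a pattern with $z$ dead and $z'$ other summed vertices has $L^2$ norm $O(p^{z+z'/2})$ before normalization.

First consider $pD_T(1,2)D_{T'}(1,2)$, allowing any number of strands. A pattern has size $O(p^{-l/2})$, where $l$ counts the shared internal vertices that are not dead. When $l=0$, whole strands are matched and removed. Up to $O_{L^2}(p^{-1/2})$, we therefore obtain Wick's product formula for the strand variables. Gaussian hypercontractivity gives the same error in every $L^q$, so the formula can be iterated. Hence the joint moments of the $\sqrt p\,D_T(1,2)$ converge to those of the scalar picture.

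Approximation by finite combinations now gives (a) and the first claim of (c). Since the law of $(\xi^1_{12},\xi^2_{12})$ is fixed, the convergence extends to integrands that are only Borel in these two variables. Applying it to $\{f-\sqrt p\,D_{x'}(1,2)\}^2$ and using exchangeability gives the rest of (c).

Next consider $\sqrt p\,(\mathbf D_T\mathbf D_{T'})(i,j)$ for $i\ne j$. A pattern has size $O(p^{(1-l)/2})$, where $l$ now counts all shared vertices that are not dead, including the junction and the terminals. A path from the junction to $i$ must contain such a vertex, so $l\ge1$.

Suppose $l=1$, and call this vertex $o$. Every path in $T$ from a dead vertex to $i$ passes through $o$, and the same holds in $T'$ with $j$. Since each vertex lies on a simple terminal path, the dead vertices are exactly those on the junction side of $o$. There are none if $o$ is the junction. Thus a final segment $C$ of $T$ is matched with an initial segment $C^\top$ of $T'$, in $\operatorname{aut}(C)$ ways. These are the terms of (A.1).

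For an unscaled diagonal entry the same count applies with $o=i$, and only $T'=T^\top$ survives. Consequently,

$$E\|\mathbf D_T\mathbf D_{T'}-\mathbf D_{T\star T'}\|_F^2=O(1). \tag{A.2}$$

Taking $T'=T^\top$ shows that if all diagrams have operator norm $O_P(p^c)$, then all have operator norm $O_P(p^{c/2})$. Starting from $c=1/2$, this bound holds for every $c>0$. We can therefore iterate (A.2) to get $\|Q(\mathbf D_x)-\mathbf D_{Q(x)}\|_2\to0$ in probability, for finite symmetric $x$ and polynomials $Q$.

In particular, the spectral moments of $\mathbf D_x$ converge to those of the bounded operator $x$. Polynomial approximation proves (b) for $\mathbf D_x$, with uniform integrability supplied by hypercontractivity. The inequality $\|f(X)-f(X')\|_2\le\operatorname{Lip}(f)\|X-X'\|_2$, valid for matrices and in $\mathcal H$, gives the general case. $\square$

Write $b_{ij}=g(\xi^1_{ij})$ with $g$ odd, so that $\mathbf B\rightsquigarrow b=g(\xi^1)$. By its Hermite expansion, $b$ is a combination of blocks. It has law $P$ in the scalar picture and is semicircular in the operator picture.

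We have $\mathbf A=\boldsymbol\Sigma_0^{1/2}\mathbf W\boldsymbol\Sigma_0^{1/2}$ with $\mathbf W$ an independent Wishart matrix. Couple $\mathbf W$ to have the same ordered eigenvectors as a GOE matrix with off-diagonal part $\xi^3/\sqrt p$. Convergence of the two spectra gives $\mathbf W\rightsquigarrow W$, a bounded function of the operator $\xi^3$ with the free Poisson law.

Products $XX'X$ of bounded symmetric matrices are obtained from squares and linear combinations. Indeed, $XX'X=2X\circ(X\circ X')-X^2\circ X'$, where $2X\circ X'=(X+X')^2-X^2-X'^2$. Lemma A.1 therefore gives $\mathbf A\rightsquigarrow a$.

From now on all elements are symmetric. Decompose

$$\mathcal H\ominus1=\mathcal N\oplus\mathcal R,$$

where $\mathcal N$ is spanned by $\xi^3$ and the series diagrams, and $\mathcal R$ by the remaining diagrams. In the scalar picture, $\mathcal N$ is Gaussian and independent of $(\xi^1,\xi^2)$. In the operator picture, $\mathcal R$ is semicircular and free from $\xi^3$. Note that $b\in\mathcal R$.

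A.2. *The spectral experiment.* Put $q=s+v^{-2}$, $\kappa=q/\alpha$ and $\varrho_\alpha(s)=1/M(\alpha,s)-q$. Let $\Gamma$ be the product of two independent scalars, each with the spectral law of $\sigma$. Then

$$E\Gamma^{-1}=1,\qquad E\Gamma=m^2,\qquad \vartheta:=\operatorname{var}\Gamma=m^4\{(1-v^2m^2)^{-2}-1\}.$$

LEMMA A.2. (a) *The functions $F_s,G_s$ can be chosen uniformly bounded and uniformly Lipschitz, with $G_s\ge1/2$. The residual $b-F_s(h)$ is orthogonal to $\operatorname{Alg}(a,u)$. The functions $M,L$ are continuous on $[0,\infty)^2$, $M$ is nonincreasing in $\alpha$, and $0\le L\le C/q$.*

(b) $\partial_sJ=M/2$.

(c) *The function $\varrho_\alpha$ is nondecreasing and Lipschitz, takes values in $[\alpha,\alpha m^2]$, and satisfies almost everywhere*

$$\varrho_\alpha'(s)\le\Big[\Big(\frac\kappa\vartheta+\frac1{m^2-1}\Big)\Big(\kappa+\frac1{(1+2v)^2}\Big)\Big]^{-1}. \tag{A.3}$$

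PROOF. We use an auxiliary model. Give the symmetric matrices the inner product $(p/2)\operatorname{tr}(\mathbf X\mathbf X')$, with norm $|\cdot|$ and dimension $d=p(p+1)/2$. Within this proof, $\mathbf B$ is $v$ times a standard Gaussian vector, conditioned on $\|\mathbf B\|_{\rm op}\le r_0$, and $\boldsymbol\Sigma=(\mathbf I+\mathbf B)^{-1}$. We observe $n$ samples and $\mathbf U=s\mathbf B+\sqrt s\,\mathbf R$, with $\mathbf R$ an independent standard Gaussian vector. By asymptotic freeness, $(\mathbf B,\mathbf U,\mathbf A)$ converges to $(b,u,a)$.

With $\mathbf H=\mathbf U-\mathbf A$, the posterior density on the convex set $\|\mathbf B\|_{\rm op}\le r_0$ is proportional to

$$\exp\{\langle\mathbf H,\mathbf B\rangle-q|\mathbf B|^2/2+(n/2)\log\det(\mathbf I+\mathbf B)\}.$$

Its negative logarithm has Hessian $\mathcal Q=q+(n/p)\boldsymbol\Sigma\otimes\boldsymbol\Sigma$. The Brascamp–Lieb (1976) inequality states that

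$$\operatorname{var}(f\mid\mathbf H)\le E\{\langle\nabla f,\mathcal Q^{-1}\nabla f\rangle\mid\mathbf H\}. \tag{A.4}$$

Let $\bar{\mathbf B},\bar{\boldsymbol\Sigma}$ be the posterior means, let $\mathcal C$ be the posterior covariance of $\mathbf B$, and put $M_p=E\operatorname{tr}\mathcal C/d$.

(a) The Jacobians of $\bar{\mathbf B}$ and $\bar{\boldsymbol\Sigma}$ in $\mathbf H$ are posterior covariances, which (A.4) bounds. Both maps are orthogonally equivariant. For diagonal $\mathbf H$, sign changes show that their values are diagonal. Exchanging two coordinates then shows that each has the form $f_{\mathbf H}(\mathbf H)$, with $f_{\mathbf H}$ in a fixed class of bounded Lipschitz functions. For $\bar{\boldsymbol\Sigma}$ the class can be taken bounded below by $1/2$.

By Arzelà–Ascoli, $\|\mathbf B-f(\mathbf H)\|_2\to\|b-f(h)\|$ uniformly over the class. Hence $\liminf M_p$ is at least the minimum of $\|b-f(h)\|^2$ over the class. On the other hand, $\limsup M_p\le\|b-Q(a,u)\|^2$ for every polynomial $Q$. It follows that $M_p\to M$, that $F_s$ belongs to the class, and that the stated orthogonality holds. Monotonicity in $\alpha$ is inherited from $M_p$.

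The same argument and Pythagoras' theorem give $E\|\bar{\boldsymbol\Sigma}-G_s(\mathbf H)\|_2^2\to0$. Therefore

$$l(s):=\tfrac12E(\log\det\bar{\boldsymbol\Sigma}-\log\det\boldsymbol\Sigma)\quad\text{satisfies}\quad 2l(s)/p\to L(\alpha,s).$$

By (A.4), $l(s)\le CE\|\boldsymbol\Sigma-\bar{\boldsymbol\Sigma}\|_F^2\le C'p/q$. Finally, $L$ is the minimum of $\varphi\{\sigma f(h)^{-1}+\log f(h)-\log\sigma\}-1$ over the class. Thus $M$ and $L$ are minima of jointly continuous functions over compact sets, and are continuous.

(b) Let $\mathbf x$ be a new observation, and put $j(s)=I(\mathbf B;\mathbf x\mid\mathbf x_1,\ldots,\mathbf x_n,\mathbf U)$. The Gaussian maximum entropy bound gives $j\le l$. We show that $j\ge l-O(\sqrt p)$.

Realize $\mathbf U$, as a process in $s$, as Brownian motion with drift $\mathbf B$. Covariances in this part are conditional on the current observations. For orthonormal coordinates $B_c$, put

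$$\mathbf K_c=\operatorname{cov}(\boldsymbol\Sigma,B_c),\qquad \mathbf T_c=\bar{\boldsymbol\Sigma}^{-1}\mathbf K_c\bar{\boldsymbol\Sigma}^{-1},\qquad \beta_c=\operatorname{tr}(\mathbf T_c\mathbf K_c).$$

The filtering equation says that $\bar{\boldsymbol\Sigma}$ is a martingale with diffusion coefficients $\mathbf K_c$. Itô's formula and the information–MSE identity give, respectively,

$$-l'=\tfrac14E\sum_c\beta_c,\qquad -j'=\tfrac12E\sum_c\operatorname{var}\{E(B_c\mid\mathbf H,\mathbf x)\}.$$

Use $Q_c=\mathbf x^T\mathbf T_c\mathbf x/2$ as a predictor of $B_c$. With $\boldsymbol\Delta=\boldsymbol\Sigma-\bar{\boldsymbol\Sigma}$, the last variance is at least

$$2\operatorname{cov}(B_c,Q_c)-\operatorname{var}Q_c=\tfrac12\beta_c-E\big[\tfrac12\operatorname{tr}\{(\mathbf T_c\boldsymbol\Delta)^2\}+\tfrac14(\operatorname{tr}\mathbf T_c\boldsymbol\Delta)^2\mid\mathbf H\big].$$

By (A.4), the two $p^2\times p^2$ matrices with entries $\sum_cT_{c,ij}T_{c,kl}$ and $E(\Delta_{ij}\Delta_{kl}\mid\mathbf H)$ have operator norm $O(1/p)$, and hence Frobenius norm $O(1)$. After summing over $c$, each error term is an inner product of these arrays, with indices permuted. So $-j'\ge-l'-C$. Integrating from $s$ to $\sqrt p$ gives $j(s)\ge l(s)-O(\sqrt p)$.

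The chain rule over samples now shows that $d^{-1}I(\mathbf B;\mathbf x_1,\ldots,\mathbf x_n,\mathbf U)\to J(\alpha,s)$; the term with no samples follows from $M(0,s)=1/q$. The derivative of the left side in $s$ is $M_p/2$, so bounded convergence proves (b).

(c) The negative posterior score is

$$\mathbf V_0=v^{-2}\mathbf B-\sqrt s\,\mathbf R+\{\mathbf A-(n/p)\boldsymbol\Sigma\},\qquad E|\mathbf V_0|^2/d\to q+\alpha m^2.$$

Let $\chi\in[0,1]$ be a Lipschitz function of $\|\mathbf B\|_{\rm op}$ that equals one near $[0,2v]$ and zero near $r_0$. Put $\mathbf V=\chi\mathbf V_0-\nabla\chi$, which has the same limiting second moment, and $\boldsymbol\varepsilon=\mathbf B-\bar{\mathbf B}$. Integration by parts gives $E(\boldsymbol\varepsilon\otimes\mathbf V\mid\mathbf H)=E(\chi\mid\mathbf H)\,\mathrm{Id}$, and $E\chi\to1$. Cauchy–Schwarz yields $M(q+\alpha m^2)\ge1$, that is, $\varrho_\alpha\le\alpha m^2$.

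Applying Cauchy–Schwarz instead to $E\{\boldsymbol\varepsilon\otimes(\boldsymbol\varepsilon-M_p\mathbf V)\mid\mathbf H\}$, and bounding $\|\mathcal C\|_{\rm op}$ by (A.4), gives

$$\frac{E\|\mathcal C-M_p\mathrm{Id}\|_F^2}d\le\frac{E|\boldsymbol\varepsilon-M_p\mathbf V|^2/d}{q+\alpha(1+r_0)^{-2}}+o(1)=\frac{M^2(\alpha m^2-\varrho_\alpha)}{q+\alpha(1+r_0)^{-2}}+o(1).$$

Since $M_p'=-E\|\mathcal C\|_F^2/d$, the left side divided by $M_p^2$ is the derivative of $1/M_p-q$. Integrate in $s$, let $p\to\infty$, and then let $r_0\downarrow2v$; the function $M$ does not depend on $r_0$. We obtain

$$0\le\varrho_\alpha'\le\frac{m^2-\varrho_\alpha/\alpha}{\kappa+(1+2v)^{-2}}.$$

Finally, (A.4) gives $M\le E(q+\alpha\Gamma)^{-1}$. Using $1/E(\kappa+\Gamma)^{-1}=\min_{Ef=0}E\{(\kappa+\Gamma)(1-f)^2\}$, we get

$$m^2-\frac{\varrho_\alpha}\alpha\le\sup_{Ef=0}\frac{(E\Gamma f)^2}{\kappa Ef^2+E\Gamma f^2}\le\Big(\frac\kappa\vartheta+\frac1{m^2-1}\Big)^{-1}.$$

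The last step uses $(E\Gamma f)^2\le\vartheta Ef^2$ and the fact that the supremum equals $m^2-1$ at $\kappa=0$. This proves (A.3) and $\varrho_\alpha\ge\alpha$. $\square$

A.3. *Proofs of the theorems.*

PROOF OF THEOREM 3.1. We prove a version in which each $b_{ij}$ is revealed with probability $t$, according to the size of $|\xi^2_{ij}|$. In (2.5), replace $\eta_{\rho_k}(y^k_{ij})$ by $b_{ij}$ at revealed pairs, and $e(\rho_k)$ by $(1-t)e(\rho_k)$. Lemma A.1(c) applies because $\eta_\rho$ has linear growth, being the derivative of a convex function of at most quadratic growth.

Say that $u$ has *type* $s$ if $u=sb+\sqrt s\,R$ for a unit vector $R\in\mathcal R$ orthogonal to $b$. Say that $y$ has type $\rho$ if $y=\rho b+\sqrt\rho\,N$ for a unit vector $N\in\mathcal N$.

If $u$ has type $s$, then $(b,u,a)$ is the spectral experiment. By Lemma A.2(a), $\hat b=F_s(u-a)$ is centered and satisfies

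$$\langle\hat b,b\rangle=\|\hat b\|^2=v^2-M,\qquad \langle\hat b,u\rangle=sv^2.$$

For $y=\hat b/M-u$ and $\rho=\varrho_\alpha(s)$, these identities give

$$\langle y,b\rangle=\rho v^2,\qquad \langle y,\sqrt s\,R\rangle=0,\qquad \|y\|^2=\rho^2v^2+\rho.$$

Since $y\in\operatorname{Alg}(\xi^3,b,\sqrt s\,R)$, its $\mathcal R$-component lies in the span of $b$ and $\sqrt s\,R$. That component is therefore $\rho b$, and $y$ has type $\rho$.

Conversely, let $y$ have type $\rho$, and let $\hat b$ be the scalar posterior mean given $y$ and the revealed information. It is a function of $(\xi^1,\xi^2,N)$, so its $\mathcal N$-component is a multiple of $N$. The same calculation shows that $\hat b/\{(1-t)e(\rho)\}-y$ has type

$$S_t(\rho)=\frac1{(1-t)e(\rho)}-\rho-v^{-2}.$$

By induction, $\mathbf U^k\rightsquigarrow u_k$ and $\mathbf Y^k\rightsquigarrow y_k$, of types $s_k$ and $\rho_k$. Lemma A.1 gives the limiting entry law and the entropy risk.

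The maps $S_t$ and $\varrho_\alpha$ are continuous and nondecreasing, and $\varrho_\alpha$ is bounded. The iteration from zero therefore increases to the smallest solution of (3.1). We denote it by $(\rho_*(\alpha,t),s_*(\alpha,t))$. It is nondecreasing in both arguments. $\square$

PROOF OF THEOREM 3.2. Write $\mathcal I_p=\binom p2^{-1}I(\mathbf B;\mathcal D)$. We bound it above by adding samples, and below by revealing edges.

*Adding samples.* Let $r_p(l)$ be the smallest entropy risk based on $l$ samples. It is bounded and nonincreasing in $l$. Using a Gaussian predictive density gives $I(\mathbf B;\mathbf x_{l+1}\mid\mathbf x_1,\ldots,\mathbf x_l)\le p\,r_p(l)/2$. The chain rule and Theorem 3.1 yield

$$\limsup\mathcal I_p\le\limsup\int_0^\alpha r_p(\lfloor\alpha'p\rfloor)\,d\alpha'\le\int_0^\alpha L(\alpha',s_*(\alpha',0))\,d\alpha'. \tag{A.5}$$

*Revealing edges.* Let $h_p(t)$ be the information about $b_{12}$ in $\mathcal D$ together with the other entries, each revealed with probability $t$. It is nondecreasing in $t$. The chain rule over pairs, taken in uniformly random order, gives $\mathcal I_p=\int_0^1h_p(t)\,dt$.

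Run the algorithm with revealed entries, and condition on $(1,2)$ being unrevealed. Then

$$h_p(t)=E\log\frac{d\pi_{\rho_k,y^k_{12}}}{dP}(b_{12})+E\,\mathrm{KL}\big(\pi^t_{12}\,\|\,\pi_{\rho_k,y^k_{12}}\big), \tag{A.6}$$

where $\pi^t_{12}$ is the exact posterior. The logarithm is continuous in $(b,y)$ and has quadratic growth, so its expectation tends to $I_P(\rho_k)$. Hence $\liminf h_p(t)\ge I_P(\rho_*(\alpha,t))$, and Fatou's lemma gives

$$\liminf\mathcal I_p\ge\int_0^1I_P(\rho_*(\alpha,t))\,dt. \tag{A.7}$$

*The bounds agree.* Consider

$$\Psi(\alpha,t,\rho,s)=(1-t)I_P(\rho)+J(\alpha,s)-\tfrac12\log\{1+v^2(\rho+s)\}.$$

By Lemma A.2, $\Psi$ is $C^1$, and (3.1) says that $\partial_\rho\Psi=\partial_s\Psi=0$. Uniqueness and local boundedness make $(\rho_*,s_*)$ continuous. It is also monotone in each argument, so the Stieltjes chain rule applies. Along the solution, on lines where $\alpha$ or $t$ is fixed,

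$$d\Psi=L\,d\alpha-I_P(\rho_*)\,dt.$$

At $\alpha=t=0$ we have $\Psi=0$. As $t\uparrow1$, $\rho_*$ stays bounded and $s_*\to\infty$, so $L\le C/q$ gives $\Psi\to0$. Both integrals in (A.5) and (A.7) therefore equal $\Psi(\alpha,0,\rho_*,s_*)$. This proves (1).

Subtracting the Fatou bound on $[t,1]$ from the limit of $\mathcal I_p$ gives

$$\limsup h_p(0)\le\limsup t^{-1}\int_0^th_p\le I_P(\rho_*(\alpha,t)).$$

Letting $t\downarrow0$ shows that $h_p(0)\to I_P(\rho_*)$. By (A.6), the expected divergence tends to $I_P(\rho_*)-I_P(\rho_k)$, which proves (2).

Finally, (A.5) is an equality with $\alpha$ replaced by any $\alpha_1\in(\alpha,\bar\alpha)$. By monotonicity of $r_p$, $\liminf r_p(n)$ is at least the average of $L(\alpha',s_*(\alpha',0))$ over $[\alpha,\alpha_1]$. Letting $\alpha_1\downarrow\alpha$ and using Theorem 3.1 proves (3). $\square$

PROOF OF THEOREM 3.3. It suffices to show that $S_t\circ\varrho_\alpha$ has local Lipschitz constant below one at each fixed point. A continuous function that crosses zero downward at every zero has at most one zero.

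In the scalar experiment with revealing probability $t$, let $\nu$ be the posterior variance of $N$, and put $\delta=E\nu$. The formula for $e'$ gives $S_t'=\operatorname{var}(\nu)/\delta^2$. At a fixed point, $\delta=\rho/(q+\rho)$, so

$$\frac1{\kappa+1}\le\delta\le\frac{m^2}{\kappa+m^2}.$$

Let $\ell$ be the logarithmic derivative of the density of $\sqrt\rho\,b+N$, given the revealed information. Then $\ell'=\nu-1$ and $E\ell^2=1-\delta$. Also, $\ell'+\ell^2$ is the posterior mean of $N^2-1$. Integration by parts gives $E\ell'\ell^2=-E\ell^4/3$. Therefore

$$2\ge E(\ell'+\ell^2)^2=E\ell'^2+\tfrac13E\ell^4\ge\operatorname{var}(\nu)+\tfrac43(1-\delta)^2.$$

By (A.3), the local Lipschitz constant is at most

$$\frac{(\kappa+1)^2\operatorname{var}(\nu)}{\{\kappa/\vartheta+1/(m^2-1)\}\{\kappa+(1+2v)^{-2}\}}. \tag{A.8}$$

Both $m$ and $\vartheta$ increase with $v$. In case (1), Cauchy–Schwarz in the denominator bounds (A.8) by $2\max\{\vartheta,(m^2-1)(1+2v)^2\}$. At $v=1/4$ the two terms are below $0.22$ and $0.34$.

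For the other cases, bound (A.8) by $\vartheta(1+1/\kappa)^2\operatorname{var}(\nu)$, and note that $\kappa\ge1/(\alpha v^2)$. In case (2), $\kappa\ge9$, $\vartheta<0.64$ and $\delta<0.128$. Hence $\operatorname{var}(\nu)<1$, and the bound is below $0.8$. In case (3), $E\nu^3\le EN^6=15$ gives $\operatorname{var}(\nu)\le\sqrt{15\delta}$, which tends to zero with $\alpha$, uniformly in $P$ and $t$. $\square$

PROOF OF THEOREM 3.4(1). Take $t=0$. For $u=sb+\sqrt s\,R$ and $y=\rho b+\sqrt\rho\,N$, put

$$\epsilon(u,y)=v^{-2}b-\sqrt s\,R-\sqrt\rho\,N,\qquad \mathcal U(u)=\mathcal R\cap\epsilon^\perp,\qquad \mathcal Y(y)=(\mathbb Rb+\mathcal N)\cap\epsilon^\perp.$$

The space $\mathcal U(u)$ consists of multiples of $u$ plus semicircular elements free from $(\xi^3,b,u)$. The space $\mathcal Y(y)$ consists of multiples of $y$ plus Gaussian variables independent of $(b,y)$. Adjoining free or independent noise does not change a conditional expectation, so we have two facts.

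(O1) If the spectral step produces $y$ from $u$, then $\epsilon(u,y)$ is proportional to $b-F_s(u-a)$ and is orthogonal to $\operatorname{Alg}(a,\mathcal U(u))$.

(O2) If the entrywise step produces $u$ from $y$, then $\epsilon(u,y)$ is proportional to $b-\eta_\rho(y)$ and is orthogonal to all functions of $\mathcal Y(y)$.

Starting from $u_0=0$, these give by induction $u_j\in\mathcal U(u_k)$ and $y_j\in\mathcal Y(y_k)$ for $j\le k$. Hence

$$\|\sqrt{s_k}R_k-\sqrt{s_j}R_j\|^2=s_k-s_j,\qquad \|\sqrt{\rho_k}N_k-\sqrt{\rho_j}N_j\|^2=\rho_k-\rho_j.$$

So $u_k\to u_*$ and $y_k\to y_*$. Each limit is produced from the other. For the entrywise step this follows from continuity of $\eta$. For the spectral step, a subsequential limit of the $F_{s_k}$ attains the error $M(\alpha,s_*)$. Thus (O1) and (O2) both hold for $\epsilon_*=\epsilon(u_*,y_*)$.

We now follow a finite procedure, maintaining finite-dimensional spaces $\mathcal Y\subset\mathcal Y(y_*)$ and $\mathcal U\subset\mathcal U(u_*)$, initially zero. Their sum contains the centered outputs so far. Each element of the sum is both a function of $\mathcal Y$ and a member of $\operatorname{Alg}(a,\mathcal U)$.

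A new centered spectral output, including the input $a-\varphi(a)$, is orthogonal to $\epsilon_*$ by (O1). Its $\mathcal R$-component lies in $\mathcal U+\mathbb Rb$. Subtracting an element of $\mathcal U$ leaves an element of $\mathcal Y(y_*)$, which we adjoin to $\mathcal Y$.

A new entrywise output is orthogonal to $\epsilon_*$ by (O2). Its $\mathcal N$-component is that of some element of $\mathcal Y$. Subtracting this element leaves a member of $\mathcal U(u_*)$, which we adjoin to $\mathcal U$.

All centered outputs, and their $L^2$ limits, are therefore functions of $\mathcal Y(y_*)$ and orthogonal to $\epsilon_*$. Lemma A.1(c) completes the proof. $\square$

PROOF OF THEOREM 3.4(2). *Step 1: passage to the limit.* The proximal gradient map for (2.2), with step $K^{-2}$, is a contraction with factor $1-K^{-4}$. It consists of a spectral map and entrywise soft thresholding. Each iterate of (2.2) is thus an alternating procedure.

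Denote the limits of $\hat{\boldsymbol\Omega}^{(k)},\hat{\boldsymbol\Lambda}^{(k)}$ by $\Omega_k,\Lambda_k$. Put $\Theta_k=\Omega_k-\varphi(\Omega_k)$ and $w=w_k(|\Theta_{k-1}|)$. The fixed point equation says that

$$\Lambda_k=-\psi'(\Omega_k)-a/\alpha,\qquad \varphi(\Lambda_k)=0,\qquad |\Lambda_k|\le w,\qquad \Lambda_k\Theta_k=w|\Theta_k|, \tag{A.9}$$

with the last two relations read in the scalar picture. By part (1), $\mathcal E_k=\operatorname{span}\{\Theta_j,\Lambda_j:j\le k\}$ is orthogonal to $\epsilon_*$.

*Step 2: each step adds at most one Gaussian variable.* We prove by induction that $\mathcal E_k$ is spanned by elements $z_j\in\mathbb Rb+\mathcal N$ and $x_j\in\mathcal R$, $j\le k$, with the following properties. Every element of $\mathcal E_k$ belongs to $\operatorname{Alg}(a,x_1,\ldots,x_k)$. Every element is also a Lipschitz function of $z=(z_1,\ldots,z_k)$ that is linear near the origin, and $\Theta_k$ vanishes there.

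First note a consequence of this claim. Write $z=\mu b+\zeta_0$, with $\zeta_0$ Gaussian of covariance $Q$. Since $z_j\perp\epsilon_*$ and $\langle b,\epsilon_*\rangle=1$, no combination of the $z_j$ is a nonzero multiple of $b$. Hence $\mu\in\operatorname{range}(Q)$, and $z$ has a positive density on that range. In particular, the weight at the next step is positive with positive probability.

Assume the claim for $k-1$, and drop the subscript $k$. The space $\mathcal F=\mathcal E_{k-1}+\mathbb Rb$ is the sum of its intersections with $\mathcal N$ and $\mathcal R$. Write

$$\Theta=\Theta_{\mathcal F}+a_1N+a_2R,\qquad \Lambda=\Lambda_{\mathcal F}+a_3N'-a_4R',$$

with $a_i\ge0$ and unit vectors $N,N'\in\mathcal N$, $R,R'\in\mathcal R$ orthogonal to $\mathcal F$. Put $c_0=\langle\Theta_{\mathcal F},\Lambda_{\mathcal F}\rangle+a_1a_3-a_2a_4$.

The reflection of the Gaussian variables that sends $N'$ to $N$ induces a law-preserving map $\tau$ of the scalar picture. It fixes $\mathcal F$ and $w$, and preserves $\mathcal N$ and $\mathcal R$. Since $|\tau\Lambda|\le w$,

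$$\langle\Theta,\Lambda\rangle=E(w|\Theta|)\ge\langle\Theta,\tau\Lambda\rangle\ge c_0.$$

Likewise, the reflection of the blocks that sends $R'$ to $R$ induces a trace-preserving automorphism $\tau'$ of the operator picture. It fixes $\mathcal F$ and $a$, and preserves $\mathcal N$ and $\mathcal R$.

Let $\Phi(X)=\varphi\{\psi(X)+aX/\alpha\}$. By (A.9), $\tau'\Omega$ is the unique minimizer of $\Phi+\langle\cdot,\tau'\Lambda\rangle$, and the minimum is $\Phi(\Omega)+\langle\Theta,\Lambda\rangle$. Comparing with the value at $\Omega$ gives

$$\langle\Theta,\Lambda\rangle\le\langle\Theta,\tau'\Lambda\rangle\le c_0.$$

All these inequalities are therefore equalities. It follows that $\tau'\Omega=\Omega$ and $\tau'\Lambda=\Lambda$, so $R=R'$ unless $a_2=a_4=0$. If exactly one of $a_2,a_4$ vanished, we could have chosen $R\ne R'$. Hence both vanish or both are positive, and we may take $R=R'$. Then $\langle\Theta,\Lambda\rangle=c_0$ allows us to take $N=N'$.

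Put $c_1=a_4/a_2$, with $0/0=1$. Then $Y=\Lambda+c_1\Theta$ is an element of $\mathcal F$ plus $\gamma N$, where $\gamma=a_3+c_1a_1$. By (A.9), $\Lambda$ is $Y$ clipped to $[-w,w]$. If $\gamma>0$, Gaussian integration by parts gives

$$a_3=\gamma\Pr(|Y|<w)>0,\qquad c_1a_1=\gamma\Pr(|Y|>w)>0.$$

Put $c_2=a_3/a_1$, again with $0/0=1$. We can now choose $z_k\in\mathbb Rb+\mathcal N$ and $x_k\in\mathcal R$ so that

$$\Lambda+c_1\Theta\in z_k+\mathcal E_{k-1},\qquad \Lambda-c_2\Theta\in x_k+\mathcal E_{k-1}.$$

The clipping formula makes $\Theta$ and $\Lambda$ Lipschitz functions of $z$. Since $w_k(0)>0$, near the origin $\Theta=0$ and $\Lambda=Y$ is linear. Also,

$$-\psi'(\Omega)-c_2\Omega=a/\alpha+(\Lambda-c_2\Theta)-c_2\varphi(\Omega).$$

Inverting the strictly decreasing function on the left shows that $\Omega\in\operatorname{Alg}(a,x_1,\ldots,x_k)$. This completes the induction.

The sufficient statistic $y=\mu^TQ^+z$ has type $\rho^{(k)}=\mu^TQ^+\mu$, and the rest of $z$ is independent Gaussian noise. This gives the asserted limit law. The relation $y\perp\epsilon_*$ and Cauchy–Schwarz give $\rho^{(k)}\le\rho_*$, with equality only if $y=y_*$.

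*Step 3: equality is impossible.* A linear $\eta_{\rho_*}$ would force $P$ to be Gaussian, by uniqueness of Laplace transforms. So $\eta_{\rho_*}$ is nonlinear, and $s_*>0$. Suppose that $y=y_*$, and write $M=M(\alpha,s_*)$ and $u_*=s_*b+\sqrt{s_*}\,R_*$.

First suppose $R_*\in\operatorname{span}(b,x_1,\ldots,x_k)$. Orthogonality to $\epsilon_*$ then gives $u_*\in\mathcal E_k$. Hence $\eta_{\rho_*}(y_*)=M(u_*+y_*)$ belongs to $\mathcal E_k$ and is linear near the origin. Since $\eta_{\rho_*}$ is analytic, it is linear everywhere, a contradiction.

Otherwise, intersecting the two Fock spaces gives

$$y_*\in\operatorname{Alg}(\xi^3,b,R_*)\cap\operatorname{Alg}(\xi^3,b,x_1,\ldots,x_k)=\operatorname{Alg}(\xi^3,b).$$

The element $f=y_*+a=F_{s_*}(h)/M-h$ lies in this last algebra and commutes with $h=s_*b-a+\sqrt{s_*}\,R_*$. The commutator $[f,R_*]$ therefore lies in the algebra. By freeness it is also orthogonal to the algebra, so it vanishes. Since $\|[f,R_*]\|^2=2\operatorname{var}(f)$, the element $f$ is constant, and $y_*=\varphi(a)-a$.

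Now $\varphi(\sigma b)=1-m=-v^2m^2$, so $\langle y_*,b\rangle=\rho_*v^2$ gives $\rho_*=\alpha m^2$. Comparing $\|y_*\|^2=\alpha^2\operatorname{var}(\sigma)+\alpha m^2$ with $\rho_*^2v^2+\rho_*$ gives $v^2\operatorname{var}(\sigma)=\varphi(\sigma b)^2$. This is equality in Cauchy–Schwarz, which would make $(1+b)^{-1}$ an affine function of $b$. The contradiction proves $\rho^{(k)}<\rho_*$. $\square$
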